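# How High Can an Illusory Score Be? The Exact Region of Shared-Reference Scores and Their Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast and its outcome can be compared after subtracting the same baseline rank from each. When both contrasts use one reference observation, their expected product $s$ can differ from its population-rank target $\theta$. We determine which pairs $(s,\theta)$ occur. Averaged over independent training, they fill an explicit convex polygon with infinitely many sides. We find this polygon both with and without baseline ties. Without ties, its lower vertices occur at $s=1/n$ for odd $n$ only, by a parity inequality for weighted tournaments. With ties, only $n=1,3,5$ survive, and constant baselines supply the other lower vertices. For one fixed forecast with an untied baseline, we find all attainable pairs with $\theta\ge0$. A zero target permits an expected score of $1/3$ and no more. With $k$ shared references the threshold is $1/(3k)$, which gives a finite-sample certificate without validation draws.

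## I. Introduction

A retailer may keep only one number from a forecast audit: the average product of two rank contrasts. One is the forecast's rank minus the rank of last week's sales. The other subtracts that baseline rank from the rank of realized sales. Ni, Medda and Okhrati [1] show that this score acquires an interaction when both contrasts use the same reference. They estimate the interaction from extra draws and give separate sharp ranges for the score, interaction and target kernels.

Separate ranges do not say which values occur together. How high can the expected score be when the target is zero? More generally, which targets are compatible with a given score?

*The exact region.* We find the least and greatest training-averaged target at every expected score, including ties. Equivalently, we find every linear inequality between score and target that holds for all laws. The upper boundaries follow from triangle-density theorems. The main work is the lower boundary below $s=1/3$, where forecast, outcome and baseline constrain one another jointly.

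*From the region to a certificate.* An expected score above $1/3$ forces a positive target. In the untied model, a test based on single-reference scores alone has no power beyond its level at or below that value.

## II. Related Work

Daniels [2] and Durbin–Stuart [3] bound Spearman's rho in terms of Kendall's tau for two variables. Proposition 1 polarizes the identity behind Daniels' inequality; see also [4]. Without ties, its upper bound also follows by adding three Daniels inequalities.

The closest result is the exact bivariate tau–rho region of Schreyer, Paulin and Trutschnig [5]. It covers the untied case in which forecast and outcome coincide. We use their block laws and extremal curve. Recent exact regions concern other coefficients of two variables [6], [7]. Compatibility results treat Kendall and Spearman matrices separately [8], [9]. Our question involves both coefficients for three variables, and we know of no earlier determination of that region or its convex hull.

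Constant-sum couplings of uniforms are classical [10]. We use the triangle bounds of Bollobás [11] and Razborov [12], and we adapt the weight-shifting arguments of [5], [11]. The parity obstruction for equally weighted tournaments goes back to [13]; Lemma 1 is a sharp version for arbitrary weights. Hu and Sun [14] study related counts of transitive subtournaments.

## III. Methodology

### A. Target and interpretation

Let $h,Y,b$ be the forecast, outcome and baseline, and put $X=(X_1,X_2,X_3)=(h,Y,-b)$. Write $\sigma_r(x,y)=\operatorname{sgn}(x_r-y_r)$. The centered population midrank is $R_r(x)=\frac12\mathbb E\sigma_r(x,X)$. Evaluating signs at two independent draws and midranks at one, define

$$
S=\tfrac14(\sigma_1+\sigma_3)(\sigma_2+\sigma_3),\qquad s=\mathbb ES,\qquad
\theta=\mathbb E[(R_1+R_3)(R_2+R_3)].
$$

These are the shared-baseline score, its mean and its target in [1]. The interaction is $s-\theta$, and $-1/4\le S\le1$. A variable is *untied* if its law has no atoms.

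Independent training fixes the maps and hence the law of $X$. We call its $(s,\theta)$ a *fixed-law pair*, and the expectation over training an *averaged pair*. Training can select among any finite list of laws. Averaged pairs therefore form the convex hull of fixed-law pairs.

### B. Reference reuse and cyclic order

For three independent draws $x,y,z$, put $\epsilon_r=\sigma_r(x,y)+\sigma_r(y,z)+\sigma_r(z,x)$. This is zero if coordinate $r$ contains a tie. Otherwise it is $\pm1$ and records the cyclic orientation.

**Proposition 1 (Cyclic decomposition).** *With $\kappa=\frac14\mathbb E[(\epsilon_1+\epsilon_3)(\epsilon_2+\epsilon_3)]$,*

$$
s=2\theta+\kappa/3,\qquad -1/4\le\kappa\le1. \tag{1}
$$

*For an untied baseline, $s\ge0$ and $\kappa\ge0$.*

Thus an untied baseline makes the interaction at least half of the expected score, whatever the forecast.

### C. Untied baselines

Let $\beta:[0,1]\to[0,1]$ interpolate $q^2$ linearly between $q=1,\frac12,\frac13,\dots$, with $\beta(0)=0$. It is convex and satisfies $\beta(q)\ge q^2$. For odd $n$, define

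$$
\mathsf O_n=\Big(\frac1n,\ \frac{3}{8n^2}-\frac1{24}\Big),\qquad \mathsf O_\infty=\Big(0,-\frac1{24}\Big).
$$

**Theorem 1 (Exact region without baseline ties).** *With untied baselines, $(s,\theta)$ is an averaged pair if and only if $0\le s\le1$, $\theta\le\{1-\beta(1-s)\}/3$ and*

$$
\theta\ge\frac{3(2ms-1)}{8(m^2-1)}-\frac1{24}\qquad\text{for every even }m\ge2. \tag{2}
$$

*The lower boundary has vertices $\mathsf O_1,\mathsf O_3,\mathsf O_5,\dots,\mathsf O_\infty$, each attained by a fixed law.*

In particular, $\theta\ge(9s^2-1)/24$. Equality is possible exactly when $s=0$ or $1/s$ is an odd integer. The following inequality explains why even integers are missing.

**Lemma 1 (Weighted parity inequality).** *Let $B$ be a skew-symmetric matrix of any order with off-diagonal entries $\pm1$. For every probability vector $w$ and even $m\ge4$,*

$$
\sum_iw_i\Big(w_i-\frac1{m+1}\Big)\Big(w_i-\frac1{m-1}\Big)+\frac13\sum_iw_i(Bw)_i^2\ge0. \tag{3}
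$$

Equal weights on a regular tournament of order $m-1$ or $m+1$ give equality. Weights near $1/m$ can make the first sum negative. The imbalance forced by even order always compensates.

### D. Arbitrary ties

**Theorem 2 (Exact region including ties).** *Over all laws, $(s,\theta)$ is an averaged pair if and only if $-1/4\le s\le1$ and $\theta_-(s)\le\theta\le\theta_+(s)$, where*

$$
\theta_+(s)=\frac13-\frac5{12}\,\beta\Big(\frac{4(1-s)}5\Big),
$$

$$
\theta_-(s)=
\begin{cases}
\beta(2s+\frac12)/6-1/12,&-1/4\le s\le-3/20,\\
s/7-29/525,&-3/20\le s\le1/5,\\
s/5-1/15,&1/5\le s\le1/3,\\
s/2-1/6,&1/3\le s\le1.
\end{cases}
$$

Every lower vertex is attained with an untied or a constant baseline. Partial ties never lower this boundary further.

### E. One fixed forecast

For $0<r\le1$, put $j=\lfloor1/r\rfloor$ and $\mu_p(r)=jr^p+(1-jr)^p$. Both $\mu_2$ and $\mu_3$ increase continuously and strictly from $0$ to $1$. Define $\gamma$ by $\gamma(\mu_2(r))=\mu_3(r)$ and $\gamma(0)=0$. Up to affine changes, this is the curve in [5] and [12].

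**Theorem 3 (Nonnegative targets).** *Let $\theta\ge0$. A fixed law with an untied baseline attains $(s,\theta)$ if and only if $0\le s\le1$ and*

$$
\frac s2-\frac16\le\theta\le\frac{1-\gamma(1-s)}3 .
$$

*All three margins can be taken uniform. The upper bound is $s/2$ for $s\le1/2$.*

### F. Certification without validation

Suppose both contrasts average their comparisons over the same $k$ independent references. Let $s_k$ be the expected product, and let $\bar S$ average $N$ independent such products under a fixed law.

**Corollary 1 (Sharp score threshold).** *Including ties, the largest $s_k$ compatible with $\theta\le0$ is $1/(3k)$. For $0<\alpha<1$,*

$$
L_\alpha=\frac{k}{k+1}\left(\bar S-\frac1{3k}-\frac54\sqrt{\frac{\log(1/\alpha)}{2N}}\right)
$$

*satisfies $\Pr(L_\alpha>\theta)\le\alpha$.*

*For $k=1$ and three untied margins, consider level-$\alpha$ tests of $\theta\le0$ that use only the $N$ scores. None has power above $\alpha$ at a law with $s\le1/3$. At every law with $s>1/3$, the randomized upper-tail $\mathrm{Binomial}(N,1/3)$ test is most powerful.*

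## IV. Experiments on Exact Laws

### A. Which laws reach the boundary?

All values here are exact. Let $U$ be uniform on $(0,1)$, and let $I$ be independent and uniform on $\{0,\dots,n-1\}$. In the laws below, braces denote fractional parts.

**Table I. Laws attaining the vertices.**

| Point | $X=(h,Y,-b)$ | $s$ | $\theta$ |
|---|---|---|---|
| $\mathsf O_n$, $n=2j+1$ | $(I,\ (I+j)\bmod n,\ (2j-2I)\bmod n)+(U,U,U)$ | $\frac1n$ | $\frac3{8n^2}-\frac1{24}$ |
| $\mathsf O_\infty$ | $(U,\{U+\frac12\},\{-2U\})$ | $0$ | $-\frac1{24}$ |
| $\mathsf A_n$ | $(I+U,\ I+U,\ I-U)$ | $1-\frac1n$ | $\frac13-\frac1{3n^2}$ |
| $\mathsf T_n$ | $(I+U,\ I-U,\ I)$ | $1-\frac5{4n}$ | $\frac13-\frac5{12n^2}$ |
| $\mathsf C_n$ | $(I+U,\ U-I,\ 0)$ | $\frac1{2n}-\frac14$ | $\frac1{6n^2}-\frac1{12}$ |

To check the table, put $\xi=(I-\mathbb EI)/n$ and $\zeta=(U-\frac12)/n$. Their variances are $(1-n^{-2})/12$ and $n^{-2}/12$.

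For $\mathsf O_n$, the three integer coordinates are permutations of $I$ with constant sum $3j$. Hence $S=1$ when two draws share $I$, and $S=0$ otherwise. The midranks sum to $3\zeta$, so identity (5) in the Appendix gives $\theta$. For $\mathsf O_\infty$, the uniform coordinates have constant sum, and the same reasoning applies.

The last three targets are $4\mathbb E\xi^2$, $4\mathbb E\xi^2-\mathbb E\zeta^2$ and $\mathbb E\zeta^2-\mathbb E\xi^2$. Their scores for equal and unequal $I$ are $(0,1)$, $(-\frac14,1)$ and $(\frac14,-\frac14)$.

*Rotations.* Take $X=(U,\{U+a\},\{U+2a\})$ with $0\le a\le1/3$. Cyclic orientations agree, so $\kappa=1$. Since $s=2a^2+(1-2a)^2$, these laws trace the segment from $\mathsf O_1$ to $\mathsf O_3=(1/3,0)$.

*Reflections.* Cut $(0,1)$ into intervals of length $r$ and one remainder. Set $X_1=X_2=U$, and obtain $X_3$ by reflecting $U$ within its interval. Then $s=1-\mu_2(r)$. Each contrast is twice the centered interval midpoint, so $\theta=\{1-\mu_3(r)\}/3$.

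## V. Results and Analysis

### A. Same score, different targets

At $s=1/3$, untied laws attain every target from $0$ to $1/6$ with identical score distributions. The upper value is half the largest possible target.

For Boosting 31 on the Beijing archive, [1] reports $s=0.00991$ and $\theta=0.000852$. At that score, Theorem 2 permits averaged targets from about $-0.0538$ to $0.0466$. The expected score alone cannot establish the sign.

### B. Three rankings

Suppose all margins are untied. The average pairwise Kendall and Spearman coefficients of $X$ are $\bar\tau=(4s-1)/3$ and $\bar\rho=4\theta-1/3$. Theorem 1 therefore gives the convex hull of the trivariate tau–rho region. Its lower edges are

$$
\bar\rho\ge\frac{3(3m\bar\tau+m-2)}{4(m^2-1)}-\frac12,\qquad m=2,4,6,\dots
$$

The case $m=2$ is Daniels' inequality. The case $m=4$ reads $\bar\rho\ge(3\bar\tau-2)/5$.

For comparison, give all three pairs $(\tau,\rho)=(0,-1/2)$. Each pair lies in the region of [5]. Independence attains the Kendall matrix, and $\mathsf O_\infty$ attains the Spearman matrix. Those separate constraints thus allow $\bar\rho=-1/2$ at $\bar\tau=0$, whereas Theorem 1 forces $\bar\rho\ge-2/5$.

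## VI. Conclusion

A shared-reference score restricts its target to an explicit sharp interval. Cyclic order sets the certification threshold. Below it, the least target is governed by odd tournaments and, when ties are allowed, by constant baselines.

*Limitations.* Theorems 1 and 2 hold for every fixed law and are exact after averaging over training. We do not determine the full fixed-law set for negative targets or tied baselines, only its convex hull. Draws must be independent with a common law given training. The testing limit concerns scores alone; raw observations still permit the distinct-reference estimators of [1].

## Appendix: Proofs

**Proof of Proposition 1.** Let $f,g$ be bounded antisymmetric kernels, evaluated at independent draws $0,1,2$. Expanding gives

$$
\mathbb E[(f_{01}+f_{12}+f_{20})(g_{01}+g_{12}+g_{20})]=3\mathbb Ef_{01}g_{01}-6\mathbb Ef_{01}g_{02}.
$$

Taking $f=(\sigma_1+\sigma_3)/2$ and $g=(\sigma_2+\sigma_3)/2$ gives $\kappa=3s-6\theta$. The integrand of $\kappa$ lies in $[0,1]$ if $\epsilon_3\ne0$, and in $[-\frac14,\frac14]$ otherwise. Likewise $S\ge0$ if $\sigma_3\neq0$. ∎

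*Breaking ties.* Break selected atoms with independent uniforms, separately for each coordinate. This preserves the conditional means of signs and midranks, so only the terms $\sigma_3^2$ and $R_3^2$ can change in expectation. Breaking ties in $X_1,X_2$ therefore preserves $(s,\theta)$. We assume from now on that both are untied. Breaking a baseline atom of mass $a$ gives

$$
(s,\theta)\longmapsto(s+a^2/4,\ \theta+a^3/12). \tag{4}
$$

Let $a_j$ be the baseline atom masses and $V=\mathbb E(R_1+R_2+R_3)^2$. Since $\mathbb ER_3^2=(1-\sum_ja_j^3)/12$,

$$
2\theta+\tfrac1{12}=V-\tfrac1{12}\sum_ja_j^3. \tag{5}
$$

Write $G_\lambda=2\theta+\frac1{12}-\lambda s$.

*Graph densities.* For a symmetric measurable relation, let $q$ be the probability that two independent draws form an edge. Let $\pi_j$ be the probability that three draws span exactly $j$ edges. The triangle theorems of Bollobás [11] and Razborov [12], applied to the complement, state respectively that

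$$
\pi_0\ge1-3q+2\beta(q),\qquad \pi_0\ge1-3q+2\gamma(q). \tag{6}
$$

They pass from finite graphs to measurable relations by sampling. As $\pi_0-1+3q=\pi_2+2\pi_3$, we also have

$$
\pi_2+\pi_3\ge\beta(q). \tag{7}
$$

For an untied baseline, apply (6) to the relation $S=0$, for which $q=1-s$. An edgeless triple has the same order in all coordinates, so $\kappa\ge\pi_0$. By (1), $1-3\theta=(\kappa-1+3q)/2$. Hence

$$
1-3\theta\ge\beta(1-s),\qquad 1-3\theta\ge\gamma(1-s). \tag{8}
$$

**Proof of Lemma 1.** Put $z_i=(m^2-1)w_i$ and $d_i=\sum_jB_{ij}z_j$. Define

$$
P(z)=z\{(z-m)^2-1\},\qquad \Delta=-\sum_iP(z_i).
$$

We must show $\sum_iz_id_i^2\ge3\Delta$, and may assume $\Delta>0$. We use two tangent identities:

$$
P(z)-2(m+1)(z-m-1)=(z-m-1)^2(z+2), \tag{9}
$$

$$
P(z)+2(m-1)(z-m+1)=(z-m+1)^2(z-2). \tag{10}
$$

*Step 1: a list with prescribed sum.* We claim that any finite nonnegative list with sum $(m^2-m-1+t)/2$ satisfies

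$$
\sum P\ge\min\{(m+1)(1+t),(m-1)(1-t)\}=m+t-|1+mt|. \tag{11}
$$

Fix its length and sum, and choose a minimizer with the fewest positive entries. We have

$$
P(x)+P(y)=P(x+y)+xy\{4m-3(x+y)\}.
$$

Two positive entries with sum at most $4m/3$ could be merged at no cost. Two unequal entries with a larger sum could be equalized at a strict gain. The minimizer therefore has $n$ equal positive entries, each exceeding $2m/3>2$ if $n\ge2$.

If $n\le m/2-1$, summing (9) gives the first bound in (11). Otherwise $n\ge m/2\ge2$, because $m$ is even, and summing (10) gives the second.

*Step 2: imbalance at a large entry.* Let $\mathcal L=\{i:z_i\ge2\}$. Fix $i\in\mathcal L$ and write $z_i=m+u$. Split the other entries by the sign of $B_{ij}$. These two lists have parameters $t=-u\pm d_i$ in (11). Hence

$$
-\Delta\ge P(z_i)+2m-2u-2\max\{|1-mu|,\ m|d_i|\}.
$$

If the maximum were $mu-1$ or $1-mu$, the right side would equal (9) or (10) at $z_i$. Both are nonnegative, contradicting $\Delta>0$. The maximum is thus $m|d_i|$, which gives

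$$
2m|d_i|\ge\Delta+\frac{F(z_i)}{z_i},\qquad F(z)=mz-3z(z-m)+z^2(z-m)^2.
$$

For $z\ge m$, completing the square gives $F(z)\ge m^2-9/4$. For $2\le z\le m$, putting $v=m-z$ gives $F(z)-m^2=v(3z-m+z^2v)\ge2zv\ge0$. In particular $F(z_i)>0$, and the arithmetic–geometric mean inequality yields

$$
z_id_i^2\ge\frac{\Delta F(z_i)}{m^2}\ge c:=\frac{55}{64}\Delta. \tag{12}
$$

*Step 3: counting large entries.* If $|\mathcal L|\ge4$, then (12) finishes the proof.

For $m\ge6$ and $0\le z\le2$, we have $P(z)\ge2(m+1)z$. With (9), this gives $-\Delta\ge2(m+1)^2(m-1-|\mathcal L|)$. Hence $|\mathcal L|\ge m$.

For $m=4$, the polynomial $P(z)-3z=z(z-2)(z-6)$ is nonnegative on $[0,2]$ and at least $-20$ on $[2,\infty)$. Thus $-\Delta\ge45-20|\mathcal L|$. Only the case $|\mathcal L|=3$ remains.

If one large entry $z$ is at most $7/2$, then

$$
F(z)=16z-3z^2+z^2(4-z)^2\ge\tfrac{77}4+\tfrac{49}{16}>22.
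$$

The three values of $F$ then sum to more than $22+55/2>48$, and the first inequality in (12) suffices.

Otherwise all three exceed $7/2$. Two of them, say $1$ and $2$, have $d_i$ of the same sign. By (12), $(z_1d_1+z_2d_2)^2\ge14c$. Skew-symmetry gives $\sum_iz_id_i=0$, and the remaining entries sum to less than $8$. Cauchy–Schwarz on those entries gives

$$
\sum_iz_id_i^2\ge2c+\frac{14c}8=\frac{825}{256}\Delta>3\Delta.\qquad∎
$$

**Proof of Theorem 1.** The upper bound is (8). The case $m=2$ of (2) follows from (1). For even $m\ge4$, put $\lambda=3m/\{2(m^2-1)\}$. We must show

$$
G_\lambda\ge-\frac3{4(m^2-1)}. \tag{13}
$$

Given three linear orders $<_r$ on a finite set and a probability vector $w$, define a *block law* by

$$
X_r=\sum_{j<_rI}w_j+w_IU,
$$

where $I\sim w$ and $U$ is an independent uniform. Its margins are uniform.

It suffices to prove (13) for block laws. Indeed, sample $N$ points from an untied law and use their three orders with equal weights. Three draws occupy distinct blocks with probability at least $1-3/N$. The expected block values of $s$ and $\kappa$ therefore converge to the original values, and $G_\lambda$ is affine in these by (1).

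Let $\mathcal E$ contain the pairs of blocks on which the three orders do not all agree. Let $\mathcal T$ contain the triples on which their cyclic orientations do not all agree. Two draws from one block have the same order in every coordinate. Together with any third draw, they also have the same cyclic orientation in every coordinate. Hence

$$
1-s=2\sum_{\{i,j\}\in\mathcal E}w_iw_j,\qquad
1-\kappa=6\sum_{\{i,j,l\}\in\mathcal T}w_iw_jw_l,
$$

and (1) gives

$$
G_\lambda=\tfrac34-\lambda-2(1-\lambda)\sum_{\mathcal E}w_iw_j+2\sum_{\mathcal T}w_iw_jw_l.
$$

Suppose $\{i,j\}\notin\mathcal E$. With the other weights fixed, the coefficient of $w_iw_j$ is nonnegative. Thus $G_\lambda$ is concave along $(w_i+t,w_j-t)$, and moving to an endpoint deletes a block without increasing it. Repeat until every pair lies in $\mathcal E$.

Let $B_{ij}$ be the sum of the three comparison signs of blocks $i,j$. Now $B_{ij}=\pm1$ off the diagonal, $s=\sum_iw_i^2$, and

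$$
R_1+R_2+R_3=\tfrac12(Bw)_I+3w_I(U-\tfrac12).
$$

By (5),

$$
G_\lambda=\tfrac14\sum_iw_i(Bw)_i^2+\tfrac34\sum_iw_i^3-\lambda\sum_iw_i^2.
$$

Multiplying (3) by $3/4$ proves (13).

The line in (2) joins $\mathsf O_{m-1}$ to $\mathsf O_{m+1}$, and the upper boundary joins consecutive $\mathsf A_n$. Table I attains all these vertices and $\mathsf O_\infty$. Averaging fills the region. ∎

**Proof of Theorem 2.** *Upper boundary.* Put $t_p=\sum_ja_j^p$. Applying (7) to equality of baseline values gives $t_3\ge\beta(t_2)$. Let $(\tilde s,\tilde\theta)$ result from breaking all ties. By (4), (8) and convexity,

$$
1-3\theta=1-3\tilde\theta+\tfrac14t_3
\ge\beta(1-\tilde s)+\tfrac14\beta(t_2)
\ge\tfrac54\beta\big(\tfrac45(1-s)\big).
$$

This is $\theta\le\theta_+(s)$.

*Lower boundary.* Fix $0<\lambda\le1$. Let $G_*$ be the infimum of $G_\lambda$ over all $\mathsf C_n$ and all odd-indexed $\mathsf O_n$. We prove that every law satisfies $G_\lambda\ge G_*$.

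*Step 1: reductions.* Choose an even $m\ge2$ with $v:=2\lambda/3\in[\frac1{m+1},\frac1{m-1}]$. One of $n=m\pm1$ satisfies $|1/n-v|\le v/m$. Since $G_\lambda(\mathsf O_n)=\frac34(1/n-v)^2-\lambda^2/3$, we get $-G_*\ge(1-m^{-2})\lambda^2/3>0$. Also $1+3\lambda/2\ge(m+2)/(m+1)$ and $(m-1)(m+2)\ge m^2$. Therefore

$$
-G_*(1+3\lambda/2)\ge\lambda^2/3. \tag{14}
$$

By (4), breaking an atom changes $G_\lambda$ by $a^3/6-\lambda a^2/4$. We may thus break all atoms of mass at most $3\lambda/2$. If none remains, Theorem 1 gives the claim. Otherwise there are atoms of masses $a_1,\dots,a_J>3\lambda/2$ and an untied part of mass $a_0$.

*Step 2: a bound on triples.* Write $x\succ y$ if $x_1>y_1$, $x_2>y_2$ and $x_3\ge y_3$. This relation is transitive. Call a comparable pair an *edge*, either *strict* or *tied* according to its third coordinate.

Split $\frac12(\sigma_1+\sigma_2+\sigma_3)=\phi+\psi$, with $\phi$ supported on edges and $\psi$ on nonedges. Almost surely, $|\phi|=3/2$ on strict edges, $|\phi|=1$ on tied edges and $|\psi|\le1/2$.

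Put $f(x)=\mathbb E\phi(x,X)$ and $g(x)=\mathbb E\psi(x,X)$. Then

$$
V=\mathbb E(f+g)^2\ge\mathbb E(f^2+2fg)=\mathbb EK,
$$

where, on three independent draws,

$$
3K=\sum_{x}\phi_{xy}\phi_{xz}+\sum_{x\succ y}\phi_{xy}(\psi_{xz}-\psi_{yz}).
$$

The first sum has one term for each point, and the second has one for each edge. In both, $\{x,y,z\}$ is the whole triple. With no edges, $K=0$. The other cases are as follows.

- **One edge $x\succ y$.** Each $\sigma_r(x,z)-\sigma_r(y,z)$ is nonnegative, so $K\ge0$. If the edge is strict and $z$ is tied with an endpoint, the difference for $r=3$ is $1$. Then $K\ge1/4$.
- **Two edges $xy,xz$.** Transitivity gives $\phi_{xy}$ and $\phi_{xz}$ the same sign. Here $3K=\phi_{xy}\phi_{xz}+\psi_{yz}(\phi_{xz}-\phi_{xy})$. Thus $K=3/4$ if both are strict, $K=1/3$ if both are tied, and $K\ge5/12$ otherwise.
- **Three edges $x\succ y\succ z$.** Here $3K=\phi_{xy}\phi_{xz}+\phi_{xz}\phi_{yz}-\phi_{xy}\phi_{yz}$. Thus $K=1/3$ if all are tied, and $K=3/4$ otherwise.

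Consequently $K\ge0$ always. If exactly two points share a baseline value, $K$ is at least one quarter of the number of strict edges.

*Step 3: separating the atoms.* Let $q_j$ be the conditional edge probability within part $j$, with $q_0=0$ if $a_0=0$. Let $p$ be the probability of a strict edge with at least one endpoint in an atom. Then

$$
s=p+a_0^2q_0+\sum_{j\ge1}a_j^2(q_j/2-1/4).
$$

Given an edge counted by $p$, a third draw is tied with an endpoint with probability exceeding $3\lambda/2$. Triples with exactly two tied points therefore contribute at least $\frac14\cdot3p\cdot\frac32\lambda\ge\lambda p$ to $\mathbb EK$.

By (7), triples within the untied part contribute at least $\frac34a_0^3\beta(q_0)$. Triples within atom $j$ contribute at least $\frac13a_j^3\beta(q_j)$. These classes are disjoint, so (5) gives

$$
G_\lambda\ge\Big[\tfrac34a_0^3\beta(q_0)-\lambda a_0^2q_0\Big]
+\sum_{j\ge1}\Big[a_j^3\Big(\frac{\beta(q_j)}3-\frac1{12}\Big)-\lambda a_j^2\Big(\frac{q_j}2-\frac14\Big)\Big].
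$$

The first bracket is at least $-a_0\lambda^2/3$, because $\beta(q)\ge q^2$.

Each other bracket is at least $a_j^2G_*$. By piecewise linearity and continuity, it suffices to check $q_j=1/n$. For $n=1$, the bracket is $a_j^2(a_j-\lambda)/4\ge0$. For $n\ge2$, the coefficient of $a_j^3$ is nonpositive, so the bracket is at least $a_j^2G_\lambda(\mathsf C_n)$.

Since $G_*<0$ and $\sum_{j\ge1}a_j^2\le(1-a_0)^2$,

$$
G_\lambda\ge G_*+a_0\{-G_*(2-a_0)-\lambda^2/3\}\ge G_*.
$$

The last step uses (14) and $1-a_0>3\lambda/2$.

*Step 4: identifying the vertices.* The graph of $\theta_-$ joins

$$
\dots,\mathsf C_7,\mathsf C_6,\mathsf C_5,\mathsf O_5,\mathsf O_3,\mathsf O_1,
$$

with left endpoint $\mathsf T_1=(-\frac14,-\frac1{12})$. Its slopes are positive and increase up to $11/90$, followed by $1/7,1/5,1/2$. It is therefore convex.

The remaining candidate points lie above it. For $n=2,3,4$, the slope from $\mathsf C_5$ to $\mathsf C_n$ is at least $3/20>1/7$. For odd $n\ge7$, the slope from $\mathsf O_n$ to $\mathsf O_5$ is at most $9/70<1/7$. All these points have $-3/20<s<1/5$. Finally, $\mathsf C_1$ has positive target at $s=1/4$.

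Taking $\lambda$ equal to twice each edge slope proves $\theta\ge\theta_-(s)$. The graph of $\theta_+$ joins consecutive $\mathsf T_n$ and ends at $\mathsf O_1$. Table I attains every vertex, and averaging fills the region. ∎

**Proof of Theorem 3.** Necessity follows from (1) and (8). For $\theta=1/3$, only $\mathsf O_1$ is permitted. For $0\le\theta<1/3$, the permitted scores form the interval

$$
\big[\,1-\gamma^{-1}(1-3\theta),\ 2\theta+1/3\,\big].
$$

A reflection law attains its left endpoint, and a rotation law attains its right endpoint. Both have uniform margins. Their mixtures therefore keep the same midrank functions and the same target. The score mean is a quadratic polynomial in the mixing weight, so it takes every intermediate value. Finally, $\gamma(q)=(3q-1)/2$ for $q\ge1/2$. ∎

**Proof of Corollary 1.** Expanding the product gives $k$ terms with mean $s$ and $k(k-1)$ terms with mean $\theta$. By (1),

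$$
ks_k=s+(k-1)\theta\le(k+1)\theta+1/3.
$$

The law $\mathsf O_3$ gives equality with $\theta=0$. Each product has the form $(x-z)(y-z)$ with $x,y,z\in[0,1]$, so it lies in $[-1/4,1]$. Hoeffding's inequality [15] gives the coverage of $L_\alpha$.

For $k=1$ and untied margins, the scores are independent $\mathrm{Bernoulli}(s)$ variables. By Proposition 1 and Theorem 3, null laws produce exactly the values $s\in[0,1/3]$. A law with such a score mean thus has the same score distribution as a null law. For $s>1/3$, apply the Neyman–Pearson lemma against $s=1/3$. The resulting upper-tail test has level $\alpha$ on all of $[0,1/3]$. ∎
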